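\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\Gfv}{\mathbb{A}}
\newcommand{\Gdw}{\mathbb{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\NN}{\mathbf{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf Filtering hidden Markov measures\\ with one gamma identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the propagation theorems of Papaspiliopoulos, Ruggiero and Span\`o. These state that a Fleming--Viot diffusion started from a posterior Dirichlet process is, at every later time, an explicit finite mixture of Dirichlet processes, and that the same holds for a Dawson--Watanabe diffusion and gamma random measures. We deduce both from one identity for the moments of a gamma random measure, which is read off its Laplace functional and shows that the mixtures solve the forward equation. The argument takes place on the space of measures itself. It uses no finite dimensional diffusions, reversibility, duality or transition functions.
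\end{abstract}

\section{Introduction}

\subsection{Hidden Markov measures}

In a hidden Markov model a Markov process, the \emph{signal}, is seen only through data collected at discrete times, each batch being drawn from a law that depends on the current state. The \emph{filter} is the conditional law of the current state given the data collected so far. It is computed by alternating two operations. The \emph{update} $\phi_{\vv}(\nu)$ conditions a law $\nu$ on new data $\vv$. The \emph{prediction} $\psi_t(\nu)$ is the law at time $t$ of the signal started from $\nu$. For conjugate models the update is classical, and the difficulty lies in the prediction.

\citet{CG06,CG09} found one dimensional diffusions for which both operations preserve a family of finite mixtures. \citet{PR14} explained this through reversibility and duality with a death process, and covered Cox--Ingersoll--Ross (CIR) and multitype Wright--Fisher (WF) signals. \citet*{PRS14,PRS16} then treated two measure-valued signals, the Fleming--Viot (FV) and Dawson--Watanabe (DW) processes, in models which they named hidden Markov measures. Their main results, Theorems 3.3 and 4.3 of the 2014 paper, compute $\psi_t$ on posterior Dirichlet processes and posterior gamma random measures. These results underlie the work of \citet{ALR21,ALR23} on prediction and smoothing, and the duality method has recently been extended to subordinated WF signals by \citet{JS26}.

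The original proof, which is also the one invoked in \citet[Proposition 3.2]{ALR23}, is the simplest we know of in the literature. It writes the posterior as a density times the stationary law, moves the semigroup onto the density by reversibility, and evaluates the result by duality. For random measures such a density does not exist in general, since a new fixed atom makes the posterior singular with respect to the prior. The signal is therefore projected onto a finite partition. A duality is proved for WF diffusions and another for vectors of CIR processes, and the resulting weights are shown to be consistent when cells are merged.

Here we check instead that the proposed mixtures solve the forward equation, which requires no density. On a polynomial that is homogeneous of degree $k$, each of the two generators is the same degree-lowering operator $\frac12L$ minus a constant. Lemma \ref{lem:key} computes the mean of $L\varphi$ under a gamma random measure, by differentiating the Laplace functional once. Dividing that identity by a rising factorial gives the FV result, Theorem \ref{thm:FV}. Letting the rate parameter depend on time gives the DW result, Theorem \ref{thm:DW}. Beyond the definitions of the signals, these proofs use only two facts on random measures: the Laplace functional of a gamma random measure, and the independence of its total mass from its normalisation. For completeness we also give the update steps, in Propositions \ref{prop:FV} and \ref{prop:DW}.

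The theorems and the death processes in them are due to the authors above; what we contribute is the proof. Its ingredients have precedents. Induction on the degree of moments, and the use of gamma variables to compute Dirichlet moments, are standard for these processes; see \citet{EG93a}. Relations such as \eqref{eq:FVlink} below are intertwinings, as in \citet{RP81}. When the type space is a single point, Lemma \ref{lem:key} is an infinitesimal form of the intertwining by a gamma kernel between birth-and-death and squared Bessel processes in \citet{MP19}.

\subsection{Notation}

Let $\Y$ be a Polish space, $\MM$ the space of finite Borel measures on $\Y$ with the weak topology, and $\MM_1\subset\MM$ the probability measures. Functions $f,g,h$ on $\Y$ are bounded and continuous. We write $\la f,z\ra=\int f\,\dd z$ and $|z|=z(\Y)$ for $z\in\MM$, and $\nu(\varphi)=\int\varphi\,\dd\nu$ for a law $\nu$ on $\MM$. The rising factorial is $(a)_k=a(a+1)\cdots(a+k-1)$, with $(a)_0=1$.

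Fix $\alpha\in\MM$ with $\theta=|\alpha|>0$, possibly with atoms, and arbitrary distinct points $y_1^*,\dots,y_K^*$ of $\Y$. For a vector of multiplicities $\nn\in\Zp^K$ let
\[
|\nn|=\sum_{i=1}^K n_i,\qquad \alpha_\nn=\alpha+\sum_{i=1}^K n_i\delta_{y_i^*}.
\]
Vectors are ordered coordinatewise and $\ee_i$ is the $i$th unit vector. The operator
\[
DG_\nn=\sum_{i:\,n_i>0}n_i\,(G_{\nn-\ee_i}-G_\nn)
\]
acts on the index of any array $(G_\nn)$. It generates the process that deletes each observation at unit rate. Finally, the multivariate hypergeometric probabilities are
\[
H(\nn;\mm)=\binom{|\mm|}{|\nn|}^{-1}\prod_{i=1}^K\binom{m_i}{n_i},\qquad \nn\le\mm.
\]

\section{Computable filtering and the forward equation}

A \emph{power of degree $k$} is a function $\varphi(z)=\la f,z\ra^k$ on $\MM$. For $k\ge1$ set
\[
L\varphi(z)=k(k-1)\la f^2,z\ra\la f,z\ra^{k-2}+k\la f,\alpha\ra\la f,z\ra^{k-1},
\]
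the first term being absent when $k=1$. For both signals, the forward equation will take the form
\begin{equation}\label{eq:forward}
\nu_t(\varphi)=\nu_0(\varphi)+\int_0^t\nu_u\big(\tfrac12L\varphi-c_k\varphi\big)\,\dd u
\end{equation}
with suitable constants $c_k$. By a \emph{solution} we mean a family $(\nu_t)_{t\ge0}$ of laws on $\MM$, under which every moment of $|z|$ is locally bounded in $t$, that satisfies \eqref{eq:forward} for all powers of all degrees $k\ge1$.

\begin{lemma}\label{lem:unique}
Let $(\nu_t)$ and $(\mu_t)$ be solutions with $\nu_0=\mu_0$. If $|z|$ has a finite exponential moment under each $\nu_t$, then $\nu_t=\mu_t$ for all $t$.
\end{lemma}

\begin{proof}
The difference $\eta_t=\nu_t-\mu_t$ vanishes on constants. Suppose that it vanishes for all $t$ on powers of degree $k-1$, and let $\varphi$ have degree $k$. By polarisation, $L\varphi$ is a linear combination of powers of degree $k-1$. Hence $\eta_t(\varphi)=-c_k\int_0^t\eta_u(\varphi)\,\dd u$, and so $\eta_t(\varphi)=0$. Thus each $\la f,z\ra$ has the same moments under $\nu_t$ and $\mu_t$, and by the exponential moment it has the same distribution. These distributions determine a law on $\MM$, by the Cram\'er--Wold device.
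\end{proof}

The solutions will be built from gamma random measures. For $\gamma\in\MM$ and $b>0$, let $\Gamma^b_\gamma$ be the law of the random measure $z$ that has independent masses on disjoint sets, with $z(A)$ gamma distributed with shape $\gamma(A)$ and rate $b$. Equivalently,
\begin{equation}\label{eq:laplace}
\int e^{\la g,z\ra}\,\Gamma^b_\gamma(\dd z)=\exp\big\{-\la\log(1-g/b),\gamma\ra\big\},\qquad \|g\|_\infty<b.
\end{equation}
We abbreviate $\Gamma^b_{\alpha_\nn}$ to $\Gamma^b_\nn$. The next lemma is the identity of the title.

\begin{lemma}\label{lem:key}
For every power $\varphi$ of degree $k\ge1$,
\begin{equation}\label{eq:key}
\Gamma^b_\nn(L\varphi)=b\,(k+D)\,\Gamma^b_\nn(\varphi).
\end{equation}
\end{lemma}

\begin{proof}
Let $G_\nn$ be the value of \eqref{eq:laplace} at $\gamma=\alpha_\nn$. Differentiating \eqref{eq:laplace} with respect to $g$ in the direction $h$, and removing $\delta_{y_i^*}$ from $\gamma$, give respectively
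\[
\int\la h,z\ra e^{\la g,z\ra}\,\Gamma^b_\nn(\dd z)=\Big\la\frac{h}{b-g},\alpha_\nn\Big\ra G_\nn,
\qquad
G_{\nn-\ee_i}=\Big(1-\frac{g(y_i^*)}{b}\Big)G_\nn.
\]
The choice $h=g^2-bg$ clears the denominator, so that
\[
\int\big(\la g^2-bg,z\ra+\la g,\alpha\ra\big)e^{\la g,z\ra}\,\Gamma^b_\nn(\dd z)
=-\sum_{i=1}^Kn_i\,g(y_i^*)\,G_\nn=b\,DG_\nn.
\]
Put $g=uf$ with $|u|$ small, where $\varphi=\la f,\cdot\ra^k$. The coefficient of $u^k/k!$ is $\Gamma^b_\nn(L\varphi-bk\varphi)$ on the left and $b\,D\Gamma^b_\nn(\varphi)$ on the right. Differentiation and expansion under the integral are justified because $e^{c|z|}$ is integrable for $c<b$.
\end{proof}

\section{Filtering Fleming--Viot processes}

\subsection{The static model and the signal}

If $z\sim\Gamma^1_\gamma$ with $|\gamma|>0$, then $z/|z|$ is a Dirichlet process with parameter $\gamma$ \citep{F73}. We denote its law by $\Pi_\gamma$ and write $\Pi_\nn$ for $\Pi_{\alpha_\nn}$. The total mass $|z|$ is independent of $z/|z|$ and has $j$th moment $(|\gamma|)_j$. Therefore
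\begin{equation}\label{eq:homog}
\Gamma^1_\nn(\chi)=(\theta+|\nn|)_j\,\Pi_\nn(\chi)
\end{equation}
for every integrable $\chi$ that is homogeneous of degree $j$.

The FV process $X_t$ is the $\MM_1$-valued diffusion whose generator acts on $\varphi(x)=F(\la f,x\ra)$, $F\in C^2(\mathbb{R})$, by
\[
\Gfv\varphi(x)=\tfrac12\big(\la f^2,x\ra-\la f,x\ra^2\big)F''(\la f,x\ra)
+\tfrac12\big(\la f,\alpha\ra-\theta\la f,x\ra\big)F'(\la f,x\ra);
\]
see \citet{EK93}. We use only that $\varphi(X_t)-\int_0^t\Gfv\varphi(X_u)\,\dd u$ is a martingale for such $\varphi$. On a power of degree $k$,
\begin{equation}\label{eq:A}
\Gfv\varphi=\tfrac12L\varphi-\lambda_k\varphi,\qquad \lambda_k=\tfrac12k(\theta+k-1).
\end{equation}
Taking expectations, the laws of $X_t$ solve \eqref{eq:forward} with $c_k=\lambda_k$.

\subsection{Propagation and update}

\begin{theorem}[\citealp{PRS14}, Theorem 3.3]\label{thm:FV}
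For the FV signal, every $\mm\in\Zp^K$ and every $t\ge0$,
\[
\psi_t(\Pi_\mm)=\sum_{\nn\le\mm}p_{\mm,\nn}(t)\,\Pi_\nn,
\qquad p_{\mm,\nn}(t)=d_{|\mm|,|\nn|}(t)\,H(\nn;\mm),
\]
where, with empty products equal to one,
\begin{equation}\label{eq:d}
d_{m,n}(t)=\Big(\prod_{j=n+1}^m\lambda_j\Big)\sum_{l=n}^m
\frac{e^{-\lambda_lt}}{\prod_{n\le j\le m,\,j\ne l}(\lambda_j-\lambda_l)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\varphi$ be a power of degree $k\ge1$ and let $a=\theta+|\nn|$. By \eqref{eq:homog}, identity \eqref{eq:key} with $b=1$ reads
\[
(a)_{k-1}\Pi_\nn(L\varphi)=(k-|\nn|)\,(a)_k\,\Pi_\nn(\varphi)+(a-1)_k\sum_{i:\,n_i>0}n_i\,\Pi_{\nn-\ee_i}(\varphi).
\]
Divide by $2(a)_{k-1}$ and use $(k-|\nn|)(a+k-1)=2\lambda_k-2\lambda_{|\nn|}$. By \eqref{eq:A}, the result is
\begin{equation}\label{eq:FVlink}
\Pi_\nn(\Gfv\varphi)=\tfrac12(\theta+|\nn|-1)\,D\Pi_\nn(\varphi).
\end{equation}
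The operator on the right generates the finite Markov chain $\NN_t$ that jumps from $\nn$ to $\nn-\ee_i$ at rate $n_i(\theta+|\nn|-1)/2$. Start it at $\mm$ and let $\nu_t=\E[\Pi_{\NN_t}]$. Kolmogorov's equation for the chain and \eqref{eq:FVlink} give $\frac{\dd}{\dd t}\nu_t(\varphi)=\nu_t(\Gfv\varphi)$. Since $\nu_0=\Pi_\mm$, Lemma \ref{lem:unique} yields $\nu_t=\psi_t(\Pi_\mm)$. Finally, $\mathbb{P}(\NN_t=\nn)=p_{\mm,\nn}(t)$ by the elementary Lemma \ref{lem:death} in the Appendix.
\end{proof}

Taking $\Y$ finite or $\Y=\mathbb{N}$ gives the prediction step for WF diffusions with finitely or countably many types, the latter being Theorem 3.1 of \citet{PRS14}.

For the update, the data $\vv=(v_1,\dots,v_r)$ are independent draws from the current state. Under the prior $\Pi_\gamma$ the posterior is $\Pi_{\gamma+\sum_j\delta_{v_j}}$ \citep{F73}, and the law of $\vv$ is $U_\gamma/(|\gamma|)_r$ \citep{BM73}, where
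\[
U_\gamma(\dd\vv)=\prod_{j=1}^r\Big(\gamma+\sum_{l<j}\delta_{v_l}\Big)(\dd v_j).
\]
Let $r_i$ count the $v_j$ equal to $y_i^*$, and set $\ell_\nn(\vv)=\prod_{i=1}^K\big(\alpha(\{y_i^*\})+n_i\big)_{r_i}$. Mixtures are updated as in \citet{A74}, and this completes the filter.

\begin{proposition}\label{prop:FV}
Let $\nu=\sum_\nn w_\nn\Pi_\nn$ be a finite mixture. Then $\psi_t(\nu)$ and, for almost every $\vv$, $\phi_\vv(\nu)$ are the finite mixtures
\begin{align*}
\psi_t(\nu)&=\sum_\nn\Big(\sum_{\jj\ge\nn}w_\jj\,p_{\jj,\nn}(t)\Big)\Pi_\nn,\\
\phi_\vv(\nu)&=\sum_\nn\widehat w_\nn\,\Pi_{\alpha_\nn+\sum_j\delta_{v_j}},
\qquad \widehat w_\nn\propto\frac{w_\nn\,\ell_\nn(\vv)}{(\theta+|\nn|)_r}.
\end{align*}
\end{proposition}

\begin{proof}
The first formula follows from Theorem \ref{thm:FV} by linearity. For the second, fix any $\mm$ with positive entries. The measures $\alpha_\nn$ and $\alpha_\mm$ agree off $\{y_1^*,\dots,y_K^*\}$, so, factor by factor, $U_{\alpha_\nn}$ has density $\ell_\nn/\ell_\mm$ with respect to $U_{\alpha_\mm}$. Bayes' formula for the index $\nn$ gives $\widehat w_\nn$, and given $\nn$ the posterior is the one recalled above.
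\end{proof}

\section{Filtering Dawson--Watanabe processes}

\subsection{The signal}

Fix $\beta>0$. The DW process $Z_t$, with subcritical branching and immigration, is the $\MM$-valued diffusion whose generator acts on $\varphi(z)=F(\la f,z\ra)$, $F\in C^2_c(\mathbb{R})$, by\footnote{In the generator displayed in \citet{PRS14}, the immigration term also stands under an integral against $z$. The intended operator, which has the CIR projections and the gamma invariant law used there, is the one given here.}
\[
\Gdw\varphi(z)=\tfrac12\la f^2,z\ra F''(\la f,z\ra)+\tfrac12\big(\la f,\alpha\ra-\beta\la f,z\ra\big)F'(\la f,z\ra);
\]
see \citet{EG93b}. We use only that $Z_t$ is a continuous solution of the martingale problem for these functions. On a power of degree $k$ the same expression gives
\begin{equation}\label{eq:B}
\Gdw\varphi=\tfrac12L\varphi-\tfrac12\beta k\,\varphi.
\end{equation}
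When $|Z_0|$ has finite moments, the laws of $Z_t$ therefore solve \eqref{eq:forward} with $c_k=\beta k/2$. The routine localisation needed for unbounded $\varphi$ is written out in Lemma \ref{lem:local}.

\subsection{Propagation and update}

\begin{theorem}[\citealp{PRS14}, Theorem 4.3]\label{thm:DW}
For $s,t\ge0$ let
\[
p(t)=\frac{\beta}{(\beta+s)e^{\beta t/2}-s},\qquad S_t=s\,p(t).
\]
Then, for the DW signal and every $\mm\in\Zp^K$,
\[
\psi_t\big(\Gamma^{\beta+s}_\mm\big)=\sum_{\nn\le\mm}\tilde p_{\mm,\nn}(t)\,\Gamma^{\beta+S_t}_\nn,
\]
where\footnote{The 2014 statement has $|\mm|-|\nn|$ as the first argument of the binomial probability. This is a misprint, as the case $t=0$ shows; the proof given there uses the present weights.}
\[
\tilde p_{\mm,\nn}(t)=\prod_{i=1}^K\binom{m_i}{n_i}p(t)^{n_i}\big(1-p(t)\big)^{m_i-n_i}
=\mathrm{Bin}\big(|\nn|;|\mm|,p(t)\big)\,H(\nn;\mm).
\]
\end{theorem}

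\begin{proof}
Put $b_t=\beta+S_t$. Differentiation gives $p'(t)=-\frac12b_t\,p(t)$, and hence $b_t'=-\frac12b_t(b_t-\beta)$. For a power $\varphi$ of degree $k\ge1$ we have $\Gamma^b_\nn(\varphi)=b^{-k}\Gamma^1_\nn(\varphi)$ by scaling, so
\[
\partial_t\Gamma^{b_t}_\nn(\varphi)=\tfrac12k(b_t-\beta)\,\Gamma^{b_t}_\nn(\varphi).
\]
Together with \eqref{eq:B}, this turns \eqref{eq:key} into
\begin{equation}\label{eq:DWlink}
\Gamma^{b_t}_\nn(\Gdw\varphi)=\big(\partial_t+\tfrac12b_tD\big)\Gamma^{b_t}_\nn(\varphi).
\end{equation}
Give the $|\mm|$ observations independent lifetimes with survival function $p(t)$, that is, with hazard rate $b_t/2$. The multiplicities $\NN_t$ of the survivors have law $\tilde p_{\mm,\cdot}(t)$ and form a finite Markov chain with generator $\frac12b_tD$ at time $t$. Let $\nu_t=\E[\Gamma^{b_t}_{\NN_t}]$. Kolmogorov's equation, the product rule and \eqref{eq:DWlink} give $\frac{\dd}{\dd t}\nu_t(\varphi)=\nu_t(\Gdw\varphi)$. Under $\nu_t$ the law of the total mass is a finite mixture of gamma distributions, so Lemma \ref{lem:unique} applies and $\nu_t=\psi_t(\nu_0)=\psi_t(\Gamma^{\beta+s}_\mm)$.
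\end{proof}

The data are now the points $\vv=(v_1,\dots,v_r)$, listed in random order, of a Poisson process whose intensity is the current state. Under the prior $\Gamma^b_\gamma$ the posterior is $\Gamma^{b+1}_{\gamma+\sum_j\delta_{v_j}}$ \citep{L82}.

\begin{proposition}\label{prop:DW}
Let $\nu=\sum_\nn w_\nn\Gamma^{b}_\nn$ be a finite mixture, with $b=\beta+s$ and $s\ge0$. Then $\psi_t(\nu)$ and, for almost every $\vv$, $\phi_\vv(\nu)$ are the finite mixtures
\begin{align*}
\psi_t(\nu)&=\sum_\nn\Big(\sum_{\jj\ge\nn}w_\jj\,\tilde p_{\jj,\nn}(t)\Big)\Gamma^{\beta+S_t}_\nn,\\
\phi_\vv(\nu)&=\sum_\nn\widehat w_\nn\,\Gamma^{b+1}_{\alpha_\nn+\sum_j\delta_{v_j}},
\qquad \widehat w_\nn\propto w_\nn\,\ell_\nn(\vv)\Big(\frac{b}{b+1}\Big)^{|\nn|}.
\end{align*}
\end{proposition}

\begin{proof}
The first formula follows from Theorem \ref{thm:DW} by linearity. Under $\Gamma^b_\nn$, with $a=\theta+|\nn|$, there are $r$ points with probability $(a)_r\,b^a/(r!\,(b+1)^{a+r})$. Since $|z|$ and $z/|z|$ are independent, their law given $r$ is $U_{\alpha_\nn}/(a)_r$. Multiply the two and apply Bayes' formula as in Proposition \ref{prop:FV}.
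\end{proof}

This update differs in two respects from the one printed in \citet{PRS14}. The rate increases by one for each Poisson configuration, as in \citet{PRS16}, and the weights include the likelihood of the number of points.

\section{Interpretations and concluding remarks}

The proof shows where the finite mixtures come from. In Lemma \ref{lem:key} the immigration term cancels the part $\alpha$ of the shape measure, and leaves one term $-g(y_i^*)G_\nn$ for each observation. Multiplying the Laplace functional by $1-g(y_i^*)/b$ deletes that observation. Thus the dynamics can be expressed through deletions and a change of scale alone, and finitely many components suffice.

The two signals differ only in how moments of degree $k$ are normalised. In the DW case they are divided by $b^k$, and each observation is lost at rate $b/2$. In the FV case they are divided by $(\theta+|\nn|)_k$, and each observation is lost at rate $(\theta+|\nn|-1)/2$.

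Not even stationarity was assumed. The invariance of $\Pi_\alpha$ and $\Gamma^\beta_\alpha$ is the case $\mm=\mathbf 0$, $s=0$ of the theorems. The duality for vectors of CIR processes, an intermediate result of \citet{PRS14} that has its own interest, is bypassed and is not reproved here.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

Both lemmas below are standard, and are included to keep the paper self-contained.

\begin{lemma}\label{lem:death}
The chain started at $\mm$ that jumps from $\nn$ to $\nn-\ee_i$ at rate $n_i(\theta+|\nn|-1)/2$ is at $\nn\le\mm$ at time $t$ with probability $d_{|\mm|,|\nn|}(t)H(\nn;\mm)$.
\end{lemma}

\begin{proof}
Realise the chain with $m=|\mm|$ labelled observations: when $n$ remain, delete a uniformly chosen one at rate $\lambda_n$. Given its size, the surviving set is uniform, which gives the factor $H$. The holding times are independent exponentials, so the probability that $n$ remain at time $t$ has Laplace transform
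\[
\frac1{u+\lambda_n}\prod_{j=n+1}^m\frac{\lambda_j}{u+\lambda_j},\qquad u>0.
\]
The $\lambda_j$ are distinct because $\theta>0$, and partial fractions give \eqref{eq:d}.
\end{proof}

\begin{lemma}\label{lem:local}
If all moments of $|Z_0|$ are finite, the laws of $Z_t$ solve \eqref{eq:forward} with $c_k=\beta k/2$.
\end{lemma}

\begin{proof}
Let $\tau_R=\inf\{t:|Z_t|\ge R\}$, so that $\tau_R\to\infty$ by continuity of paths. On $\{|z|\le R\}$, neither a power $\varphi$ nor $\Gdw\varphi$ changes if $F(r)=r^k$ is cut off outside a large interval. Optional stopping therefore gives
\begin{equation}\label{eq:stopped}
\E\,\varphi(Z_{t\wedge\tau_R})=\E\,\varphi(Z_0)+\E\int_0^{t\wedge\tau_R}\Gdw\varphi(Z_u)\,\dd u.
\end{equation}
For $\varphi=|z|^j$, the function $\Gdw\varphi=\lambda_j|z|^{j-1}-\frac12\beta j|z|^j$ is bounded above by a constant $C_j\ge0$. Hence $\E|Z_{t\wedge\tau_R}|^j\le\E|Z_0|^j+C_jt$, and by Fatou's lemma the same bound holds for $\E|Z_t|^j$. For any power of degree $k$, both $\varphi$ and $\Gdw\varphi$ are $O(1+|z|^k)$. The bounds with $j=k+1$ allow $R\to\infty$ in \eqref{eq:stopped}, by uniform integrability on the left and dominated convergence on the right.
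\end{proof}

\begin{thebibliography}{99}

\bibitem[Antoniak(1974)]{A74}
Antoniak, C.E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. \emph{Ann. Statist.} \textbf{2}, 1152--1174.

\bibitem[Ascolani et~al.(2021)]{ALR21}
Ascolani, F., Lijoi, A. and Ruggiero, M. (2021). Predictive inference with Fleming--Viot-driven dependent Dirichlet processes. \emph{Bayesian Anal.} \textbf{16}. arXiv:2001.09868.

\bibitem[Ascolani et~al.(2023)]{ALR23}
Ascolani, F., Lijoi, A. and Ruggiero, M. (2023). Smoothing distributions for conditional Fleming--Viot and Dawson--Watanabe diffusions. \emph{Bernoulli} \textbf{29}. arXiv:2204.12738 (whose numbering we follow).

\bibitem[Blackwell and MacQueen(1973)]{BM73}
Blackwell, D. and MacQueen, J.B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} \textbf{1}, 353--355.

\bibitem[Chaleyat-Maurel and Genon-Catalot(2006)]{CG06}
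Chaleyat-Maurel, M. and Genon-Catalot, V. (2006). Computable infinite-dimensional filters with applications to discretized diffusion processes. \emph{Stochastic Process. Appl.} \textbf{116}, 1447--1467.

\bibitem[Chaleyat-Maurel and Genon-Catalot(2009)]{CG09}
Chaleyat-Maurel, M. and Genon-Catalot, V. (2009). Filtering the Wright--Fisher diffusion. \emph{ESAIM Probab. Stat.} \textbf{13}, 197--217.

\bibitem[Ethier and Griffiths(1993a)]{EG93a}
Ethier, S.N. and Griffiths, R.C. (1993a). The transition function of a Fleming--Viot process. \emph{Ann. Probab.} \textbf{21}, 1571--1590.

\bibitem[Ethier and Griffiths(1993b)]{EG93b}
Ethier, S.N. and Griffiths, R.C. (1993b). The transition function of a measure-valued branching diffusion with immigration. In \emph{Stochastic Processes: A Festschrift in Honour of Gopinath Kallianpur}, 71--79. Springer.

\bibitem[Ethier and Kurtz(1993)]{EK93}
Ethier, S.N. and Kurtz, T.G. (1993). Fleming--Viot processes in population genetics. \emph{SIAM J. Control Optim.} \textbf{31}, 345--386.

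\bibitem[Ferguson(1973)]{F73}
Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} \textbf{1}, 209--230.

\bibitem[Judd and Span\`o(2026)]{JS26}
Judd, N.A. and Span\`o, D. (2026). Subordinated Wright--Fisher priors. arXiv:2604.11363.

\bibitem[Lo(1982)]{L82}
Lo, A.Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{59}, 55--66.

\bibitem[Miclo and Patie(2019)]{MP19}
Miclo, L. and Patie, P. (2019). On a gateway between continuous and discrete Bessel and Laguerre processes. \emph{Ann. H. Lebesgue} \textbf{2}. arXiv:1807.09445.

\bibitem[Papaspiliopoulos and Ruggiero(2014)]{PR14}
Papaspiliopoulos, O. and Ruggiero, M. (2014). Optimal filtering and the dual process. \emph{Bernoulli} \textbf{20}, 1999--2019.

\bibitem[Papaspiliopoulos et~al.(2014)Papaspiliopoulos, Ruggiero and Span\`o]{PRS14}
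Papaspiliopoulos, O., Ruggiero, M. and Span\`o, D. (2014). Filtering hidden Markov measures. arXiv:1411.4944.

\bibitem[Papaspiliopoulos et~al.(2016)Papaspiliopoulos, Ruggiero and Span\`o]{PRS16}
Papaspiliopoulos, O., Ruggiero, M. and Span\`o, D. (2016). Conjugacy properties of time-evolving Dirichlet and gamma random measures. \emph{Electron. J. Stat.} \textbf{10}. arXiv:1607.02896.

\bibitem[Rogers and Pitman(1981)]{RP81}
Rogers, L.C.G. and Pitman, J.W. (1981). Markov functions. \emph{Ann. Probab.} \textbf{9}, 573--582.

\end{thebibliography}

\end{document}
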